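# Group zero-norm robust regression with unknown correlations: oracle error bounds in polynomial time and a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial-time guarantees for group sparse regression pay for the restricted condition number $\kappa$ of the design, both in sample size and in error. We show that for long groups this price can be removed. Suppose that $s$ of $m$ groups of size $d$ are active, and that the design is Gaussian with unknown covariance. If $d\ge \exp(\kappa^{1/2+o(1)})\log(em/s)$, a polynomial-time method matches the oracle that is told the support, including the leading constants. With the square-root loss it needs $(1+\varepsilon)sd$ samples. With the $\ell_1$ loss it recovers the signal exactly under gross errors, up to the oracle's phase transition. Conversely, a low-degree lower bound indicates that groups of size $\exp(\kappa^{c})$ are too short, even with $\kappa^{c}sd$ noiseless samples. This barrier disappears when the covariance is known.

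**Index Terms:** group zero-norm, robust loss, restricted eigenvalue, oracle error bound, low-degree polynomials.

## I. Introduction

The statistical accuracy of a group zero-norm minimizer hardly depends on the correlations in the design. The guarantees for its tractable surrogates depend on them strongly. This paper asks when that dependence is a necessary cost of computation.

### A. Motivation

Split $p=md$ coordinates into $m$ groups of size $d$. Let $\|x\|_{\rm gz}$ count the nonzero groups of $x$, and put $\|x\|_\Sigma^2=x^\top\Sigma x$. We observe
$$b=Ax^*+\varpi\in\mathbb R^n,\qquad \|x^*\|_{\rm gz}\le s\le m/2 .$$
The rows of $A$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is unknown. The vectors $x^*$ and $\varpi$ are arbitrary but fixed.

Liang and Bi [1] minimize a loss $\vartheta(Ax-b)$ plus a surrogate of $\|x\|_{\rm gz}$ by a proximal majorization-minimization method. Their main examples are $\vartheta=\|\cdot\|$ and $\vartheta=\|\cdot\|_1$, and their error bounds depend on a restricted eigenvalue.

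The natural benchmark is the oracle that minimizes the loss on the true support. Its performance does not depend on $\Sigma$.

- With $\vartheta=\|\cdot\|$, its error in $\|\cdot\|_\Sigma$ is asymptotically $\sigma\sqrt{sd/(n-sd)}$, where $\sigma=\|\varpi\|/\sqrt n$.
- With $\vartheta=\|\cdot\|_1$ and $\beta n$ gross errors, its threshold for exact recovery is $sd=(1-\psi(\beta))n$ [12], where
$$\psi(\beta)=\min_{\tau>0}\big\{\beta(1+\tau^2)+(1-\beta)\mathbb E(|g|-\tau)_+^2\big\},\qquad g\sim N(0,1).$$

**Key advances beyond [1]:**

1. For long groups, both benchmarks are attained in polynomial time, with no factor of $\kappa$ and no minimal signal strength (Theorems 1 and 2).
2. The required group length is $\exp(\kappa^{\Theta(1)})$, where necessity is in the low-degree sense (Theorem 3).

For example, let $d=m$ and $\varpi=0$. If $\kappa\le(\log d)^{1.99}$, then $(1+\varepsilon)sd$ samples suffice. If $(\log d)^{44}\le\kappa\le d$, then for a suitable $s$ there is a low-degree barrier at $\kappa^{1/44}sd$ samples.

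### B. Prior Arts and Contributions

For general unknown covariances, the guarantees we know for the group Lasso [3], [4], greedy methods [5] and nonconvex surrogates [1], [2] require at least of order $\kappa sd$ samples. For $\Sigma=I$, Donoho, Johnstone and Montanari [6] showed that James–Stein message passing approaches $n=sd$ as $d\to\infty$.

For worst-case designs, a dependence on conditioning is unavoidable under complexity assumptions [7], [8]. For Gaussian designs, the low-degree barriers in [9], [10] use condition numbers that grow polynomially with the sparsity. Ours needs only a polylogarithmic condition number and holds for polynomially long groups.

The closest technique is that of Kong and Valiant [11]. They estimate explained variance from sublinearly many samples, using unbiased estimates of polynomials in $\Sigma$, and prove a statistical lower bound by moment matching. We use their first idea to simulate the greedy method of [5] on the population problem. The use of signs as labels follows [17]. Our barrier starts from a negative spike, as in [9], [10], [14], and uses Chebyshev moment matching, as in [11], [18]. Its main new step fills the kernel of a singular covariance without visibly changing the data.

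### C. Organization and Notation

Section II collects standard facts. Section III presents the method, Section IV proves the error bounds, and Section V proves the barrier. Section VI concludes.

We write $x_i$ for the $i$th group of $x$, and $x_T$ for the restriction of $x$ to a set $T$ of groups. The set $S$ is the group support of $x^*$, and $\ell=\log(em/s)$. The constants $c,C$ depend only on $(\varepsilon,\beta)$ in Sections III and IV, and only on $L$ in Section V. Computation is in real arithmetic.

## II. Preliminaries

**(F1) Sample covariances.** Let $\widehat\Sigma$ be the second-moment matrix of $N$ rows, and let $\|\Sigma_{VV}\|\le1$. Then $\|\widehat\Sigma_{VV}\|\le C(1+|V|d/N)$, except with probability $e^{-N}$. For fixed $\varphi,u$ supported on $V$ and $\tau\le1$, we have $|\langle\varphi,(\widehat\Sigma-\Sigma)u\rangle|\le\tau\|\varphi\|\|u\|$, except with probability $2e^{-c\tau^2N}$.

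**(F2) Gordon's inequality** [13]. For a standard Gaussian matrix $X$, independent standard Gaussian vectors $g,\gamma$ of its two dimensions, and a compact set $\mathcal U$,
$$\mathbb P\Big(\min_{\|h\|=1}\max_{u\in\mathcal U}\langle u,Xh\rangle<a\Big)\le2\,\mathbb P\Big(\max_{u\in\mathcal U}\big(\langle u,g\rangle-\|u\|\|\gamma\|\big)\le a\Big).$$

**(F3) Haar concentration** [16]. A 1-Lipschitz function of a Haar rotation of $\mathbb R^N$ (in the Frobenius metric), or of a uniform unit vector, deviates from its mean by more than $u$ with probability at most $2e^{-cNu^2}$. A Haar projection of rank $q$, compressed to a fixed subspace of dimension $o(q)$, equals $(1+o(1))q/N$ times the identity with probability $1-o(1)$.

**(F4) Freeness** [15]. Take two families of $p\times p$ contractions, and conjugate one of them by a Haar orthogonal matrix. The expected normalized trace $\overline{\rm tr}$ of a fixed word equals its value for free families, up to $O(1/p)$.

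For free families, an alternating product of centered elements is called a reduced word, and it has trace zero. Two reduced words are orthogonal unless they have the same pattern. In that case their inner product is the product of the inner products of their letters.

**(F5) Hermite expansions** (see [14] for rank one). Let $0\preceq E\preceq I$ be random. Given $E$, let $G$ have $n$ independent $N(0,I-E)$ rows. Expand the law of $G$ in Hermite polynomials. The odd components vanish. The component of degree $2j$ is determined by $\mathbb E[E^{\otimes j}]$ and has squared norm
$$a_j=[z^j]\ \mathbb E\det(I-zE_1E_2)^{-n/2},$$
where $E_1,E_2$ are independent copies of $E$. If $\sum_j a_j<\infty$, this is the expansion of an $L^2$ density.

## III. A two-replica method for the group zero-norm problem

### A. The method

Let $\eta\le\varepsilon/10$ be a small constant, and let $K_0$ be a large constant chosen after $\eta$. Put
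$$\omega=\frac1{K_0\kappa^5},\quad R=\Big\lceil\kappa\log\frac1\omega\Big\rceil,\quad J=\Big\lceil2\sqrt\kappa\log\frac1\omega\Big\rceil,\quad s'=s+\lfloor\eta s\rfloor .$$
Set $\Lambda=\exp(C_*\sqrt\kappa\log^2(e\kappa))$, where $C_*=C_*(\varepsilon,\beta)$ is sufficiently large.

**Assumption 1.** We have $n\ge sd$ and $d\ge\Lambda^2\ell$. Moreover,
$$\kappa^{-1}\|u\|^2\le\|u\|_\Sigma^2\le\|u\|^2\qquad\text{whenever }\|u\|_{\rm gz}\le2s(R+2).$$

After scaling, every covariance with condition number at most $\kappa$ satisfies the last display.

Split the rows at random into the following batches.

- Two *label batches* $B^1,B^2$, each of size $\lfloor\eta n/4\rfloor$.
- $2(J+1)$ *covariance batches*, each of size $\lfloor\eta n/(4J+4)\rfloor$. Their second-moment matrices are $\widehat\Sigma^\iota_j$, for $\iota=1,2$ and $0\le j\le J$.
- The *main batch*, which holds the remaining $n_1\ge(1-\eta)n$ rows.

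Let $\theta_0,\dots,\theta_{J-1}$ be the Chebyshev nodes of $[1/\kappa,1]$. On that interval,
$$\Big|\prod_{j}(1-\lambda/\theta_j)\Big|\le2e^{-2J/\sqrt\kappa}\le2\omega^4. \tag{1}$$

**Algorithm 1 (scores at a point $x$).**

- **S.1** Let $y^\iota$ be the residual $b-Ax$ on $B^\iota$. For the $\ell_1$ loss, replace it by its sign vector. Put $v^\iota=A_{B^\iota}^\top y^\iota$.
- **S.2** For a set $F$ of groups, start from $u_0=0$ and iterate
$$u_{j+1}=u_j+\theta_j^{-1}(v^\iota-\widehat\Sigma^\iota_ju_j)_F,\qquad 0\le j<J .$$
Define $u^\iota(F)=u_J$ and $r^\iota(F)=v^\iota-\widehat\Sigma_J^\iota u_J$.
- **S.3** Start from $F=\emptyset$. Repeat $R$ times: add to $F$ the $2s$ groups with the largest $\langle r^1_i(F),r^2_i(F)\rangle$.
- **S.4** Return the scores $\pi_i=\langle u^1_i(F),u^2_i(F)\rangle$.

For $|T|=s'$, let $\hat x(T)$ minimize the main-batch loss over vectors supported on $T$. Let ${\rm val}(T)$ be the minimum.

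**Algorithm 2 (support iteration).** Choose any $T_0$ of size $s'$. For $k=0,1,\dots$:

- **S.1** Put $x^k=\hat x(T_k)$.
- **S.2** For each $0\le l\le s'$, let $K$ consist of the $l$ groups of $T_k$ on which $x^k$ is largest. Run Algorithm 1 at $x^k_K$. Complete $K$ to a candidate of size $s'$ by adding the groups of highest score.
- **S.3** Let $T_{k+1}$ minimize ${\rm val}$ among $T_k$ and these candidates.

**Remark 1.** Each iteration uses polynomially many matrix-vector products and $O(s)$ least squares or linear programs. Neither replica $u^\iota$ need be a useful estimate, since its noise can far exceed the signal. The two noises are nearly orthogonal, however, so inner products between the replicas are accurate.

### B. Convergence analysis

Fix $h$ with $\|h\|_{\rm gz}\le2s$ and $\|h\|_\Sigma=1$. Let $h^F$ be the vector supported on $F$ that is closest to $h$ in $\|\cdot\|_\Sigma$. Put $r^F=\Sigma(h-h^F)$.

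**Lemma 1.** Let Assumption 1 hold, and suppose that $v^\iota=\Sigma h+\xi^\iota$. Here $\xi^1,\xi^2$ are centered Gaussian vectors with covariance at most $C\Sigma/(sd)$, independent of each other and of the covariance batches. With probability at least $1-e^{-3sd/\Lambda}$, for all $|F|\le2sR$ and $|U|\le2s$,
$$\sum_{i\in U}\big|\langle u_i^1(F),u_i^2(F)\rangle-\|h_i^F\|^2\big|\le\omega,\qquad\sum_{i\in U}\big|\langle r_i^1(F),r_i^2(F)\rangle-\|r_i^F\|^2\big|\le\omega .$$

*Proof.* Fix $F$, $U$ and a matrix $\mathsf D$ that multiplies each group in $U$ by a sign and annihilates the others. Put $V=F\cup U$.

Let $\bar u_j,\bar r$ result from the recursion with $\Sigma h$ and $\Sigma$ in place of $v^\iota$ and $\widehat\Sigma_j^\iota$. Then $h^F-\bar u_J=\prod_j(I-\Sigma_{FF}/\theta_j)h^F$. We have $\|h^F\|\le\sqrt\kappa$ and $\|r^F_U\|\le1$. So by (1), replacing $(h^F,r^F)$ by $(\bar u_J,\bar r)$ changes each sum by at most $\omega/2$.

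Consider one replica. By (F1), $\|\widehat\Sigma_{j,VV}\|$ and $\|v_V\|$ are at most $(C\kappa)^C$, except with probability $CJe^{-csd/J}$. Since $\theta_j^{-1}\le\kappa$, all $u_j$ and $r_V$ then have norm at most $B:=(C\kappa)^{CJ}$. Moreover,
$$u_{j+1}-\bar u_{j+1}=(I-\Sigma_{FF}/\theta_j)(u_j-\bar u_j)+\theta_j^{-1}\big(\xi+(\Sigma-\widehat\Sigma_j)u_j\big)_F,$$
$$r-\bar r=\xi+(\Sigma-\widehat\Sigma_J)u_J-\Sigma(u_J-\bar u_J).$$

Let $z$ stand for $u_J$ or $r$, and let $\varphi$ be a fixed vector supported on $V$. Unrolling the recursion gives
$$\langle\varphi,z-\bar z\rangle=\langle\varphi',\xi\rangle+\sum_{j\le J}\langle\varphi_j,(\Sigma-\widehat\Sigma_j)u_j\rangle .$$
The vectors $\varphi',\varphi_j$ are deterministic, supported on $V$, and of norm at most $B\|\varphi\|$. Each $u_j$ is independent of $\widehat\Sigma_j$. By (F1), the last display is therefore at most $(J+2)\tau B^2\|\varphi\|$ in absolute value, except with probability $CJe^{-c\tau^2sd/J}$.

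Now write
$$\langle z^1,\mathsf Dz^2\rangle-\langle\bar z,\mathsf D\bar z\rangle=\langle\mathsf Dz^2,z^1-\bar z\rangle+\langle\mathsf D\bar z,z^2-\bar z\rangle .$$
The replicas are independent, so the preceding bound applies to both terms. With $\tau=\omega/(4(J+2)B^3)$, their sum is at most $\omega/2$.

There are at most $e^{CRs\ell}$ choices of $(F,U,\mathsf D)$. Since $\log(J/\tau^2)\le C\sqrt\kappa\log^2(e\kappa)$, a union bound completes the proof. ∎

**Lemma 2.** On the event of Lemma 1, for every $|U|\le2s$,
$$\sum_{i\in U}\big|\pi_i-\|h_i\|^2\big|\le\delta:=\frac{5}{\kappa\sqrt{K_0}} .$$

*Proof.* Let $H$ be the group support of $h$, and put $\mathcal E(F)=\|h-h^F\|_\Sigma^2$. The vector $r^F$ vanishes on $F$. Hence
$$\mathcal E(F)=\langle r^F_H,h-h^F\rangle\le\|r_H^F\|\sqrt{\kappa\mathcal E(F)} ,$$
that is, $\|r_H^F\|^2\ge\mathcal E(F)/\kappa$.

The set $U$ added in step S.3 satisfies $\|r^F_U\|^2\ge\|r_H^F\|^2-2\omega$. Testing the vector $h^F+r_U^F$ gives
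$$\mathcal E(F\cup U)\le\mathcal E(F)-\|r^F_U\|^2\le(1-1/\kappa)\mathcal E(F)+2\omega .$$
After $R$ rounds, $\mathcal E(F)\le3\kappa\omega$, and so $\|h-h^F\|^2\le3\kappa^2\omega$. The sum in the statement is at most
$$\omega+\|h-h^F\|\big(\|h\|+\|h^F\|\big)\le5\kappa^{3/2}\sqrt\omega=\delta. \qquad ∎$$

Let $\mu(T)$ be the $\|\cdot\|_\Sigma$-distance from $x^*$ to the vectors supported on $T$.

**Proposition 1.** Let Assumption 1 hold, and condition on the split and the main batch. Let $\bar\sigma\ge0$. Suppose that the following hold with constants $C_1\ge1$ and $\varrho\in(0,1]$ that do not depend on $K_0$.

- **(a)** $\|\hat x(T)-x^*\|_\Sigma\le C_1(\mu(T)+\bar\sigma)$ for all $|T|=s'$.
- **(b)** ${\rm val}(T)\le{\rm val}(T')$ implies $\mu(T)\le C_1(\mu(T')+\varrho\bar\sigma)$.
- **(c)** Fix $x$ with $\|x^*-x\|_\Sigma>\varrho\bar\sigma$, and put $g^\iota=A_{B^\iota}(x^*-x)/\|x^*-x\|_\Sigma$. Then $\langle g^\iota,y^\iota\rangle\ge c\sqrt{sd}\,\|y^\iota\|>0$, except with probability $Ce^{-csd}$.

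Then, with probability at least $1-Ce^{-2sd/\Lambda}$,
$$\mu(T_k)\le2^{-k}\|x^*\|_\Sigma+4C_1\varrho\bar\sigma\qquad\text{for all }k.$$

*Proof.* Fix $T$ with $\mu(T)>\varrho\bar\sigma$, and write $\hat x=\hat x(T)$. Define
$$K=\{i:\|\hat x_i\|>\|\hat x-x^*\|/\sqrt{\eta s}\}.$$
This is one of the sets that Algorithm 2 tries at $T$. It satisfies $|K\setminus S|\le\eta s$, so $|K\cup S|\le s'$. The vector $\tilde h=x^*-\hat x_K$ is supported on $K\cup S$, and
$$\mu(T)\le\|\tilde h\|_\Sigma\le(1+\sqrt{2/\eta})\|\hat x-x^*\|\le C\sqrt\kappa\,\mu(T). \tag{2}$$
The last step uses (a), and its constant does not depend on $K_0$.

Put $h=\tilde h/\|\tilde h\|_\Sigma$. The labels $y^\iota$ are functions of $g^\iota$. Given $g^\iota$,
$$v^\iota=\langle g^\iota,y^\iota\rangle\Sigma h+\|y^\iota\|\,\tilde\xi^\iota,\qquad \tilde\xi^\iota\sim N(0,\Sigma-\Sigma hh^\top\Sigma).$$
Multiplying $v^\iota$ by a positive number changes no ranking. By (c), we may therefore divide by $\langle g^\iota,y^\iota\rangle$ and apply Lemmas 1 and 2.

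Let $T'=K\cup U$ be the resulting candidate. The set $S\setminus K$ is contained in a set of size $|U|$ disjoint from $K$, and $U$ has the highest total score among such sets. Hence $\|h_U\|^2\ge\|h_{S\setminus K}\|^2-2\delta$. Outside $K$, the vector $\tilde h$ equals $x^*$. Therefore
$$\mu(T')^2\le\|x^*_{S\setminus T'}\|^2\le2\delta\|\tilde h\|_\Sigma^2 .$$
For large $K_0$, (2) now gives $\mu(T')\le\mu(T)/(2C_1)$.

The vector $h$ depends only on $T$ and the main batch. A union bound over the at most $e^{Cs\ell}$ sets $T$ makes this conclusion hold for all of them at once.

Finally, apply (b). If $\mu(T_k)>\varrho\bar\sigma$, then $\mu(T_{k+1})\le\mu(T_k)/2+C_1\varrho\bar\sigma$. Otherwise, comparison with $T_k$ gives $\mu(T_{k+1})\le2C_1\varrho\bar\sigma$. The claim follows by induction. ∎

## IV. Statistical error bounds

### A. The case of the square-root loss

**Theorem 1.** Let $\vartheta=\|\cdot\|$ and $\sigma=\|\varpi\|/\sqrt n$. Suppose that Assumption 1 holds and $n\ge(1+\varepsilon)sd$. With probability at least $1-e^{-sd/\Lambda}$, for all $k$,
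$$\|x^k-x^*\|_\Sigma\le(1+\varepsilon)\,\sigma\sqrt{\frac{sd}{n-sd}}+C2^{-k}\|x^*\|_\Sigma .$$

*Proof.* Put $q=s'd$, $\bar\sigma=\sigma\sqrt{sd/n}$ and $\varrho=\sqrt\eta$. We first work on the main batch. Its mean squared noise is $\sigma_1^2\le\sigma^2/(1-\eta)$. Also $n_1-q\ge c_\varepsilon n$, where $c_\varepsilon$ does not depend on $\eta$.

Fix $T$, write $\mu=\mu(T)$, and let $x^T$ attain this distance. Then $b=Ax^T+w$ with $w=\varpi+\mu g$, where $g$ is standard Gaussian and independent of $A_T$.

Let $\Pi$ project onto the range of $A_T$. Given $w$, rotation invariance yields two identities in law.

- $\|\Pi w\|^2/\|w\|^2$ is ${\rm Beta}(q/2,(n_1-q)/2)$.
- $\|\hat x(T)-x^T\|_\Sigma^2/\|w\|^2$ has the law of $\|X^+\gamma\|^2/\|\gamma\|^2$, for a standard Gaussian $n_1\times q$ matrix $X$ and vector $\gamma$. Here $\|X^+\gamma\|^2\sim\chi^2_q/\chi^2_{n_1-q+1}$.

In addition, $|\langle g,\varpi\rangle|\le\eta\sqrt q\|\varpi\|$ and $|\|g\|^2-n_1|\le\eta n_1$, except with probability $Ce^{-csd}$. By chi-square concentration and a union bound, all $T$ satisfy
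$$\|\hat x(T)-x^*\|_\Sigma^2\le\mu^2+(1+O(\eta))(\sigma_1^2+\mu^2)\frac q{n_1-q}, \tag{3}$$
$${\rm val}(T)^2=(n_1-q)(\sigma_1^2+\mu^2)+O(\eta)(n_1\mu^2+q\sigma_1^2).$$
For small $\eta$ these give (a) and (b), with $C_1$ independent of $\eta$.

For (c), put $\nu=\|x^*-x\|_\Sigma>\varrho\bar\sigma$. On a label batch $B$ we have $y=\nu g+\varpi_B$, and $\|\varpi_B\|\le\sigma\sqrt n\le C\nu n/\sqrt{sd}$. Except with probability $Ce^{-csd}$, it follows that $\|y\|\le C\nu n/\sqrt{sd}$ and $\langle g,y\rangle\ge c\nu n$. This is (c).

Proposition 1 gives $\mu(T_k)\le2^{-k}\|x^*\|_\Sigma+4C_1\sqrt\eta\,\bar\sigma$. Insert this in (3) and take $\eta$ small. ∎

### B. The case of the piecewise linear loss

**Theorem 2.** Let $\vartheta=\|\cdot\|_1$ and $\beta\in(0,1)$. Write $\varpi=\varpi^0+\varpi^1$, where $\varpi^0$ has at most $\beta n$ nonzero entries, of arbitrary size. Put $\bar\sigma=\|\varpi^1\|_1/n$. Suppose that Assumption 1 holds and
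$$sd\le(1-\psi(\beta)-\varepsilon)n .$$
With probability at least $1-e^{-sd/\Lambda}$, for all $k$,
$$\|x^k-x^*\|_\Sigma\le C\bar\sigma+C2^{-k}\|x^*\|_\Sigma .$$
If $\varpi^1=0$, then $x^k=x^*$ as soon as $2^k>\sqrt\kappa\,\|x^*\|/\min_{i\in S}\|x_i^*\|$.

*Proof.* Work on the main batch and fix $T$. The vectors $h=x-x^*$ with $x$ supported on $T$ lie in a space of dimension at most $s'd+1$. With the norm $\|\cdot\|_\Sigma$, the matrix $A$ is standard Gaussian on this space.

Let $\mathcal U$ be the subdifferential of $\|\cdot\|_1$ at $-\varpi^0$. Then
$$\|Ah-\varpi^0\|_1-\|\varpi^0\|_1\ge\max_{u\in\mathcal U}\langle u,Ah\rangle .$$
We bound the right side by (F2). Let $\tau$ attain $\psi(\beta)$. Put $w_j=-\tau\,{\rm sign}(\varpi_j^0)$ on the support of $\varpi^0$, and let $w_j$ be $g_j$ clipped to $[-\tau,\tau]$ elsewhere. Then $w/\tau\in\mathcal U$, and
$$\mathbb E\big(2\langle w,g\rangle-\|w\|^2\big)\ge(1-\psi(\beta)-\eta)n,\qquad \mathbb E\|\gamma\|^2\le s'd+1 .$$
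Except with probability $Ce^{-cn}$, we obtain
$$\langle w,g\rangle-\|w\|\|\gamma\|\ge\tfrac12\big(2\langle w,g\rangle-\|w\|^2-\|\gamma\|^2\big)\ge\varepsilon n/4 .$$

With the same probability, $\|Ah\|_1\le3n\|h\|_\Sigma$ throughout the space. By a union bound over $T$, every $x$ with $\|x\|_{\rm gz}\le s'$ satisfies
$$\frac{\varepsilon}{4\tau}\|x-x^*\|_\Sigma-\bar\sigma\le\frac{\|Ax-b\|_1-\|\varpi^0\|_1}{n}\le3\|x-x^*\|_\Sigma+\bar\sigma .$$
This gives (a) and (b) with $\varrho=1$.

For (c), note that at least $(1-\beta)n/2$ indices satisfy $|\varpi_j|\le2\bar\sigma/(1-\beta)$. Except with probability $Ce^{-cn}$, each label batch contains at least $cn$ of them. With $\nu=\|x^*-x\|_\Sigma>\bar\sigma$,
$$\mathbb E\,g_j\,{\rm sign}(\nu g_j+\varpi_j)=\sqrt{2/\pi}\,e^{-\varpi_j^2/(2\nu^2)} .$$
This is positive for all $j$, and at least $c$ on those indices. Hence $\langle g,y\rangle\ge cn$, except with probability $Ce^{-cn}$, while $\|y\|\le\sqrt n$.

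Proposition 1 and (a) now give the error bound. If $T$ omits some $i\in S$, then $\mu(T)\ge\|x_i^*\|/\sqrt\kappa$. So when $\varpi^1=0$, the stated $k$ have $T_k\supseteq S$, and (a) yields $x^k=x^*$. ∎

**Remark 2.** If $\Sigma$ is known, one can use $u^\iota=\Sigma_{FF}^{-1}v_F^\iota$ and $r^\iota=v^\iota-\Sigma u^\iota$ in Algorithm 1. Lemma 1 then holds with $B=(C\kappa)^C$, so both theorems hold for $d\ge(C\kappa)^C\ell$. The next section indicates that such a group length is not enough when $\Sigma$ is unknown.

## V. A computational barrier

Fix an integer $L\ge2$, and let $m\to\infty$ with
$$d\le m^{L-1},\qquad\log m\le t\le m^{1/(12L+20)},$$
$$\kappa=t^{12L+20},\qquad s=\lfloor m/t^4\rfloor,\qquad n=\lfloor tsd\rfloor .$$

**Theorem 3.** There are laws $\mathbb P,\mathbb Q$ of $(A,b)$ and a random pair $(\Sigma,x^*)$, with $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$ and $\|x^*\|_{\rm gz}\le s$, such that the following hold.

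- **(i)** The noiseless data $(A,Ax^*)$ with $N(0,\Sigma)$ rows are within $o(1)$ of $\mathbb P$ in total variation.
- **(ii)** Under $\mathbb Q$, with probability $1-o(1)$, every $x$ with $\|x\|_{\rm gz}\le2s$ has $\|Ax-b\|>\|b\|/2$.
- **(iii)** Uniformly over polynomials $f$ of degree at most $m^{1/(2L)}$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{{\rm Var}_{\mathbb Q}f}.$$

By (i) and (ii), any algorithm that finds a $2s$-group-sparse vector halving the residual would distinguish $\mathbb P$ from $\mathbb Q$. Part (iii) is the usual low-degree evidence that no efficient test exists [9], [10], [14]. It is not an unconditional bound on running time.

### A. Construction of the two laws

Put $D=\lceil5\log_2p\rceil=O(t)$, $q=\lfloor p/t^2\rfloor$, $\alpha=q/p$ and $\rho=s/m$. For $0\le a<D$, define the *old* and *new* nodes
$$\lambda_a=\sin^2\frac{\pi a}{D},\qquad\lambda_a'=\sin^2\frac{\pi(a+1/2)}D .$$
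All nodes except $\lambda_0=0$ lie in $[D^{-2},1]$. Since $\sin^{2j}\theta$ is a trigonometric polynomial of degree $j$ in $2\theta$,
$$\sum_a\lambda_a^j=\sum_a(\lambda'_a)^j\qquad(0\le j<D). \tag{4}$$

Choose a Haar-random orthogonal decomposition of $\mathbb R^p$ into the following spaces.

- $\mathcal V_0$, of dimension $q$.
- $\mathcal V_1,\dots,\mathcal V_{D-1}$, each of dimension $4q$.
- $\mathcal V_{\rm top}$, of dimension $(1-o(1))p$.

Let $W^0$ equal $\lambda_a$ on $\mathcal V_a$ and $1$ on $\mathcal V_{\rm top}$. Let $P$ project onto $\mathcal V_0$. Independently, draw a uniform unit vector $v$ and $b\sim N(0,I_n)$.

Under $\mathbb Q$, set $A=bv^\top+G$, where $G$ has independent $N(0,W^0)$ rows.

For $\mathbb P$, draw a uniform set $S$ of $s$ groups, and let $Z$ be its coordinate projection. Put $\zeta=Z-\rho I$ and $P^\circ=P-\alpha I$. Define
$$\phi_l=(P^\circ\zeta)^lPv,\qquad f_S=Z\sum_{l=0}^L(\alpha\rho)^{L-l}\phi_l,\qquad x=\gamma+f_S/t,$$
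where $\gamma\sim N(0,Z/(sd))$. Then $\|f_S\|\le2$. The identities $Z\phi_l=\rho\phi_l+\zeta\phi_l$ and $\phi_{l+1}+\alpha\zeta\phi_l=P\zeta\phi_l$ give
$$f_S-\zeta\phi_L\in\ker W^0. \tag{5}$$

Under $\mathbb P$, again $A=bv^\top+G$, but the rows of $G$ have covariance
$$W=W^0-\frac{W^0xx^\top W^0}{\langle x,W^0x\rangle}.$$
If $\langle x,W^0x\rangle<1/4$, which has probability $o(1)$, we take $W=W^0$ instead.

### B. Filling the kernel

The matrix $W$ has a large kernel. We now remove all of it except $x$.

**Lemma 3.** Let $V,V'$ be covariance matrices on $\mathbb R^N$ with spectrum in $\{0\}\cup[D^{-2},1]$. Suppose that each has nullity at most one, and at most $2D$ eigenvalues different from $1$. Let $e$ be a unit vector with $\|e-Ve\|,\|e-V'e\|\le1/n$. Suppose also that
$${\rm tr}\,V^j={\rm tr}\,V'^j,\qquad\langle e,V^je\rangle=\langle e,V'^je\rangle\qquad(j<D).$$
Let $G$ have $n$ independent centered Gaussian rows with covariance $V$ or $V'$. If $n\to\infty$ and $nD^2=o(N)$, the two laws of $(Ge,GG^\top)$ differ by at most $C(2^{-D}+e^{-cN})$ in total variation.

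*Proof.* Conjugate $E=I-V$ by a Haar orthogonal matrix that fixes $e$, and do the same for $V'$. This leaves the law of $(Ge,GG^\top)$ unchanged.

By the first fundamental theorem for the orthogonal group, $\mathbb E[E^{\otimes j}]$ depends only on ${\rm tr}\,E^i$ and $\langle e,E^ie\rangle$ for $i\le j$. So the Hermite components in (F5) agree for $j<D$. It suffices to show that $\sum_{j\ge D}a_j\le C(4^{-D}+e^{-cN})$ for each law.

The eigenvalues of $E_1E_2$ lie in $[0,1]$, so $\det(I-zE_1E_2)^{-n/2}$ has nonnegative coefficients. Let $Q_i$ project onto the range of the compression of $E_i$ to $e^\perp$. Then
$${\rm tr}(E_1E_2)\le3/n^2+\|Q_1Q_2\|_F^2,\qquad\mathbb E\|Q_1Q_2\|_F^2\le4D^2/(N-1).$$
By (F3), $\mathbb E e^{4n\,{\rm tr}(E_1E_2)}\le C$, and ${\rm tr}(E_1E_2)\le1/8$ except with probability $2e^{-cN}$. On that good event, the tail of the series is at most
$$4^{-D}\det(I-4E_1E_2)^{-n/2}\le4^{-D}e^{4n\,{\rm tr}(E_1E_2)} .$$

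It remains to treat the bad event. Let $u$ be a unit null vector of $V$, or any unit vector in $e^\perp$ if $V$ is invertible. Then $|\langle u,e\rangle|\le1/n$ and $E\preceq I-D^{-2}(I-uu^\top)$. Consequently,
$$\lambda_{\max}(E_1E_2)\le\big\|\tfrac12(E_1+E_2)\big\|^2\le1-\frac{1-|\langle u_1,u_2\rangle|}{2D^2}\le1-\frac{1-\xi^2}{8D^2},$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Its density is proportional to $(1-\xi^2)^{(N-4)/2}$. Hence $\mathbb E\det(I-E_1E_2)^{-n}\le C(8D^2)^{2Dn}=e^{o(N)}$. By Cauchy–Schwarz, the bad event contributes at most $Ce^{-cN}$. ∎

Let $\mathcal R={\rm range}(Z)+\mathbb Rv$. This space contains $x$, is independent of $W^0$, and has dimension $r\le sd+1=o(q)$.

**Lemma 4.** With probability $1-o(1)$ there is a matrix $W'$, with kernel $\mathbb Rx$ and all other eigenvalues in $[D^{-2},1]$, that has the following property. The laws of $(G|_{\mathcal R},GG^\top)$ under $W$ and under $W'$ differ by $o(1)$ in total variation.

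*Proof.* Both matrices give $Gx=0$, so we work on $x^\perp$ and on $\widetilde{\mathcal R}=\mathcal R\cap x^\perp$.

*Step 1: configurations.* A configuration is a list of triples $(\lambda,N,M)$, where $M\succeq0$ acts on $\widetilde{\mathcal R}$ and ${\rm rank}\,M\le N$. We call $N$ the multiplicity and $M$ the weight. The law of a configuration is the law of
$$\sum\big(\sqrt\lambda\,\Xi\Gamma,\ \lambda\,\Xi\Xi^\top\big),$$
where $\Gamma^\top\Gamma=M$ and the $n\times N$ matrices $\Xi$ are independent and standard Gaussian.

An orthogonal decomposition of a covariance into eigenspaces gives a configuration, whose weights are the compressed eigenprojections. Its law is that of $(G|_{\widetilde{\mathcal R}},GG^\top)$. Conversely, suppose that the weights sum to the identity and the multiplicities sum to $p-1$. Stacking the matrices $\Gamma$ gives an isometry, which extends to $x^\perp$. So such a configuration comes from a covariance.

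Adding multiplicities and weights corresponds to adding independent random variables. Therefore, replacing one summand of a configuration costs at most the total variation distance between the two summands.

*Step 2: the configuration of $W$.* The kernel of $W$ in $x^\perp$ is $(\mathcal V_0+\mathbb Rx)\cap x^\perp$, of dimension $q$. For $a\ne0$, including $a={\rm top}$, the matrix $W$ agrees with $W^0$ on $\mathcal V_a\cap x^\perp$. By interlacing, its remaining eigenvalues lie in $[D^{-2},1]$. We leave those untouched.

Let $P_a$ project onto $\mathcal V_a$, and let $h\in\widetilde{\mathcal R}$. The weights satisfy
$$\langle h,M_0h\rangle\le\frac{\|Ph\|^2}{1-\|Px\|^2/\|x\|^2},\qquad\langle h,M_ah\rangle=\min_{\theta\in\mathbb R}\|P_a(h-\theta x)\|^2\quad(a\ne0).$$
Apply (F3) on $\mathcal R$. With probability $1-o(1)$,
$$M_0\preceq2\alpha I\preceq M_a\quad(1\le a<D),\qquad M_{\rm top}\succeq I/2 .$$

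*Step 3: two kinds of swap.* Each swap acts on a summand that contains $\lfloor p/2\rfloor$ top dimensions.

- In a *count swap*, the summand has zero weights and one dimension at each old node. We replace these by one dimension at each new node.
- In a *weight swap*, fix a unit vector $h\in\widetilde{\mathcal R}$ and $\theta\le1/(Dn^2)$. The summand has one dimension at every old and new node. Its weights are $(1-D\theta)hh^\top/2$ at the top, $\theta hh^\top/2$ at each old node, and zero at each new node. We exchange the old and new weights.

By (4), Lemma 3 applies to both swaps. For a count swap, take $e$ in the top space. For a weight swap, take $e$ with spectral masses $1-D\theta,\theta,\dots,\theta$. Each swap therefore costs at most $C(2^{-D}+e^{-cp})$.

First perform $r+1$ count swaps. Every node now has multiplicity greater than $r$. Next use weight swaps along the eigenvectors of $M_0$ to reduce $M_0$ to zero. This is possible because $M_a\succeq M_0$ is preserved. Finally perform the remaining $q-r-1$ count swaps.

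At each step, the complement of the summand is a valid configuration. At the end the eigenvalue zero has disappeared, while the total weight and total multiplicity are unchanged. There are at most $p^4$ swaps, so the total cost is $o(1)$. ∎

### C. Proof of Theorem 3

**(i)** An orthogonal map that fixes $\mathcal R$ pointwise commutes with $Z$. Conjugating $W^0$ by such a map leaves $x$ unchanged and conjugates $W$. So we may conjugate $W$ by an independent Haar orthogonal map of $\mathcal R^\perp$ without changing $\mathbb P$. Do the same to $W'$.

In both cases, $G$ is then obtained from $(G|_{\mathcal R},GG^\top)$ by the same Markov kernel. By Lemma 4, replacing $W$ by $W'$ changes the law of $(A,b)$ by $o(1)$.

With $W'$, the rows of $A$ are independent $N(0,\Sigma)$ vectors and $b=Ax^*$, where
$$\Sigma=vv^\top+W',\qquad x^*=x/\langle v,x\rangle .$$

We bound the condition number. For $l\ge1$, the product $Z(P^\circ\zeta)^lP$ is a combination of reduced words. By (F3) and (F4), in probability,
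$$\langle v,x\rangle=(\alpha\rho)^{L+1}/t+O((sd)^{-1/2})=(1+o(1))\,t^{-6L-7}.$$
Also $\|x\|\le2$ with probability $1-o(1)$.

Write any $h$ as $\theta x+h'$ with $h'\perp x$. Then $\|h'\|\le D\|h\|_\Sigma$ and $|\theta\langle v,x\rangle|\le\|h\|_\Sigma+\|h'\|$. Hence $\|h\|\le Ct^{6L+8}\|h\|_\Sigma$. Since $\|\Sigma\|\le2$, the condition number is at most $\kappa$ for large $m$. On the exceptional events, take $\Sigma=I$ and $x^*=0$.

**(ii)** There are $e^{O(s\log t)}=e^{o(n)}$ sets $T$ of size $2s$. By (F3), with probability $1-o(1)$, all of them satisfy $W^0_{TT}\succeq I/2$. The variance of a label given the features in $T$ is then
$$\big(1+v_T^\top(W^0_{TT})^{-1}v_T\big)^{-1}\ge1/3 .$$
So the squared least squares residual on $T$ is at least $\frac13\chi^2_{n-2sd}$. By a union bound it exceeds $0.3n$ for all $T$, while $\|b\|^2=(1+o(1))n$.

**(iii)** Condition on $(W^0,v,b)$, which has the same law under $\mathbb P$ and $\mathbb Q$. After whitening by $W^0$, the planted covariance is the identity minus the projection onto $(W^0)^{1/2}x$.

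Let $(S',\gamma',x')$ be a conditionally independent copy of $(S,\gamma,x)$, and put $\Upsilon=\langle x,W^0x'\rangle$. By (F5) and Cauchy–Schwarz,
$$\frac{(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2}{{\rm Var}_{\mathbb Q}f}\le\sum_{1\le j\le m^{1/(2L)}}\frac{(n/2+j)^j}{j!}\,\mathbb E(4\Upsilon)^{2j}. \tag{6}$$
We bound the $L^{2j}$ norms of the four terms of $\Upsilon$.

*The two mixed terms.* Each is conditionally Gaussian, with variance at most $4/(t^2sd)\le4/(tn)$.

*The term $\langle\gamma,W^0\gamma'\rangle$.* By (F3), it is within $C\sqrt{j/p}$ of $\overline{\rm tr}(W^0)\langle\gamma,\gamma'\rangle$. The variable $\langle\gamma,\gamma'\rangle$ is conditionally Gaussian with variance $\|\gamma'_{S\cap S'}\|^2/(sd)$. Since $j\le\rho s$, the $L^j$ norm of $\|\gamma'_{S\cap S'}\|^2$ is at most $C\rho$. So this term has norm at most $C\sqrt{j/p}$.

*The term $\langle f_S,W^0f_{S'}\rangle/t^2$.* By (5), its numerator is $\langle\zeta\phi_L,W^0\zeta'\phi'_L\rangle$. Given $S$ and $S'$, this is a $C$-Lipschitz function of $v$ and the Haar rotation. So it is within $C\sqrt{j/p}$ of its mean. By (F4), that mean is
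$$\alpha\big(\alpha(1-\alpha)\big)^L\,\overline{\rm tr}(W^0)\,\overline{\rm tr}(\zeta\zeta')^{L+1}+O(1/p).$$
Here $\overline{\rm tr}(\zeta\zeta')=|S\cap S'|/m-\rho^2$ is centered and sub-Gaussian at scale $m^{-1/2}$.

Since $n\le m^L/t^3$ and $j^L\le m$, these bounds give
$$\|\Upsilon\|_{L^{2j}}^2\le\frac{Cj}{tn}+\Big(\frac{Cj}m\Big)^{L+1}\le\frac{Cj}{tn}.$$
The right side of (6) is therefore at most $\sum_{j\ge1}(C/t)^j=o(1)$. ∎

## VI. Conclusions and Prospects

For long groups, the restricted eigenvalue affects neither the sample size nor the prediction error achievable in polynomial time. It determines how long the groups must be. When the covariance is unknown, that length is stretched exponential in $\kappa$, with necessity in the low-degree sense. When the covariance is known, it is at most polynomial in $\kappa$, up to the factor $\ell$.

The exponents $1/2$ and $1/44$ do not match, and the true exponent remains open. The error bounds assume Gaussian rows and noise chosen independently of the design. The constants are not intended for practical use.
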